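# Unknown Transitions Cost Only a Constant Factor under Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic Markov decision process (MDP) with aggregate bandit feedback, the learner sees its trajectory and one noisy observation of the total loss. We ask how much it gains from being told the transition kernel. For stochastic losses, we show that the asymptotic gain is at most a constant factor, independent of the horizon and of the numbers of states and actions. The comparison is made on each MDP separately, against every algorithm that knows the kernel.

In the logarithmic regime, one algorithm matches the known-transition coefficient of $\log T$ on every instance whose trajectory losses stay away from $0$ and $1$, up to a constant factor and a gap-free polynomial term. An additive term cannot be avoided. In the square-root regime, a black-box reduction matches the known-transition minimax regret of every kernel up to a universal factor. Both results follow from replacing a change of transitions by a change of losses, whose effect on the feedback we control by a martingale embedding inequality.

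## 1 Introduction

Under *aggregate bandit feedback* (Efroni et al., 2021; Cohen et al., 2021), an episode of a finite-horizon MDP returns a single number whose mean is the sum of the losses along the trajectory. If the transition kernel is known, this is a linear bandit problem with random features. If it is unknown, policy values are polynomials of high degree in the unknown parameters.

Ito et al. (2025) gave best-of-both-worlds algorithms for both cases. With known transitions, their stochastic regret is $O(\sum_{s,\,a\ne\pi^*(s)}\log T/\Delta(s,a))$. They proved a lower bound of the same form, restricted to the states that optimal policies reach. With unknown transitions, their upper bound acquires a factor $L^4|S|$, where $L$ is the horizon, along with terms in $\log^2T$ and $1/\Delta_{\min}$. This leaves open whether unknown transitions make the problem harder.

Improving that upper bound would not settle the question, because on a particular instance the best known-transition algorithm may do far better than the sum of inverse gaps. We therefore compare with *all* known-transition algorithms, instance by instance.

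There is a reason to expect a factor $L$ in this comparison. Changing $L$ consecutive losses by $\delta$ moves the feedback by $L\delta$, which yields information of order $L^2\delta^2$. Changing $L$ transition probabilities by $\delta$ may yield only $L\delta^2$. We show that the factor $L$ nevertheless never appears.

### 1.1 Contribution

Let $c_{\rm kn}$ be the Graves–Lai lower bound on the coefficient of $\log T$ for learners that know the kernel. Say that an instance has *margin* $\mu$ if all its trajectory losses lie in $[\mu,1-\mu]$. The lower bound of Ito et al. (2025) assumes $\mu=3/8$.

- **Every instance (Theorem 2).** Without knowing the kernel, one can attain the coefficient $(150/\mu)\,c_{\rm kn}+\mathrm{poly}(|S|,|A|,1/\mu)$. The order $1/\mu$ is optimal, and an additive term is necessary.
- **Explicit bounds (Theorem 1).** With no margin and no additive term, the same algorithm attains $37c_{\rm lin}$, where $c_{\rm lin}$ is the value of the linear-bandit design problem for the true kernel. This is at most a constant times the known-transition bound of Ito et al. Optimal policies need not be unique.
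- **Every kernel (Theorem 3).** Without knowing the kernel $P$, one can attain $225$ times the minimax regret of a learner that knows $P$, plus $o(\sqrt T)$.

**Table 1.** Leading stochastic regret terms, up to universal factors. The price $\bar\Delta(s,a)\ge\Delta(s,a)$ is defined in Section 2.

| Result | Kernel | Regret |
|---|---|---|
| Ito et al. (2025) | known | $\sum\log T/\Delta(s,a)$ |
| Ito et al. (2025) | unknown | $(\lvert S\rvert\lvert A\rvert)^{O(1)}\log^2T/\Delta_{\min}$ |
| **Theorem 1** | unknown | $c_{\rm lin}\log T\lesssim\sum\log T/\bar\Delta(s,a)$ |
| **Theorem 2**, $\mu=3/8$ | unknown | $(c_{\rm kn}+(\lvert S\rvert\lvert A\rvert)^{O(1)})\log T$ |
| Lower bound | known | $c_{\rm kn}\log T$ |

Our results concern statistical complexity. They are asymptotic in $T$, and our algorithms enumerate policies. Unlike the algorithms of Ito et al., they are not computationally efficient and have no adversarial guarantee. Appendix A discusses further related work.

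## 2 Problem setup

### 2.1 Episodic MDPs with aggregate feedback

The state set $S$ consists of layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$. Each nonterminal state has at most $|A|$ actions, and the kernel $P$ moves from each layer to the next. A trajectory $\tau=(s_0,a_0,\dots,s_L)$ is *$P$-possible* if each of its transitions $e=(s,a,s')$ has positive probability. The states, pairs and transitions on such trajectories are *$P$-reachable*.

Write $\theta(\tau)=\sum_k\theta(s_k,a_k)$ for $\theta\in\mathbb R^{S\times A}$, and $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The model class is
$$\mathcal M=\{(P,\ell):\ \ell(\tau)\in[0,1]\text{ for every $P$-possible }\tau\}.$$
Since only sums are observed, we allow individual losses of either sign. Thus $\mathcal M$ contains the stochastic models of Ito et al. (2025). Remark 1 treats nonnegative losses.

In each of $T$ episodes, the learner picks a policy and observes $\tau$ and a feedback $c\in[0,1]$ with conditional mean $\ell(\tau)$. Except in Section 4.3, we take $c$ to be Bernoulli. By randomized rounding, the upper bounds extend to all feedback in $[0,1]$.

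Let $\Pi$ be the set of deterministic Markov policies. Randomized Markov policies are mixtures of these, because no state is visited twice. For a model $M=(P,\ell)$ we use the following notation:

- $\nu^M_\pi$ is the law of $(\tau,c)$ under $\pi$, and $q^\pi(z)$ is the probability of visiting a state, pair or transition $z$.
- $J(\pi)=\langle q^\pi,\ell\rangle$ has minimum $J^*$, attained on $\Pi^*$, and $\Delta(\pi)=J(\pi)-J^*$.
- $\Delta(s,a)=Q^*(s,a)-V^*(s)$, so that $\Delta(\pi)=\sum_{s,a} q^\pi(s,a)\Delta(s,a)$. We fix $\pi^*$ with $\Delta(s,\pi^*(s))=0$ for all $s$.
- $\mathrm{Reg}_T=\mathbf E\sum_t\Delta(\pi_t)$.

The *price* of a reachable $z$ is the least regret per visit,
$$\bar\Delta(z)=\min\{\Delta(\pi)/q^\pi(z):q^\pi(z)>0\}.$$
Choices in the layer of $s$ and later do not affect $q^\pi(s)$. Hence $\bar\Delta(s,a)=\bar\Delta(s)+\Delta(s,a)$.

### 2.2 Designs and regret coefficients

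A *design* is a vector $\alpha\in[0,\infty)^\Pi$. Its *flow* is $\sum_\pi\alpha_\pi q^\pi$, and
$$\mathrm{cost}(\alpha)=\sum_\pi\alpha_\pi\Delta(\pi),\qquad \|\theta\|_\alpha^2=\sum_\pi\alpha_\pi\mathbf E_\pi[\theta(\tau)^2],\qquad \mathrm{KL}_\alpha(M')=\sum_\pi\alpha_\pi\mathrm{KL}(\nu^M_\pi\|\nu^{M'}_\pi).$$
A design *separates* a set $\mathcal C$ of models if $\mathrm{KL}_\alpha(M')\ge1$ for all $M'\in\mathcal C$. Let $c(\mathcal C)$ be the infimum of the costs of such designs.

Let $\mathcal B$ be the set of $M'\in\mathcal M$ that satisfy $\nu^{M'}_\pi=\nu^M_\pi$ for all $\pi\in\Pi^*$ and have an optimal policy outside $\Pi^*$. Let $\mathcal B^<$ be its subset with optimal value strictly below $J^*$, and let $\mathcal B^<_P$ be the further subset with kernel $P$. Define
$$c_{\rm kn}=c(\mathcal B^<_P),\qquad c_{\rm unk}=c(\mathcal B).$$
Finally, let $\Theta_0$ be the space of vectors $\theta$ with $\theta(\tau)=0$ on all trajectories of optimal policies, and set
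$$c_{\rm lin}=\inf\big\{\mathrm{cost}(\alpha):\ |\langle q^\pi,\theta\rangle|\le\Delta(\pi)\|\theta\|_\alpha\text{ for all }\pi\in\Pi,\ \theta\in\Theta_0\big\}.\tag{1}$$
Up to a factor $2$, this is the program of Lattimore and Szepesvári (2017) with trajectories as features.

An algorithm is *consistent* on a class if $\mathrm{Reg}_T=o(T^a)$ for every $a>0$ and every model in the class.

## 3 Core idea: replacing a change of transitions by a change of losses

Throughout this section, $M=(P,\ell)$ and $M'=(P',\ell')$ belong to $\mathcal M$, and every $P$-possible trajectory is $P'$-possible. Put $g(s,a)=\mathrm{KL}(P(\cdot|s,a)\|P'(\cdot|s,a))$, and let $\mathrm{kl}$ be the Bernoulli divergence. The chain rule gives $\mathrm{KL}_\alpha(M')=I^{\rm tr}_\alpha+I^{\rm fb}_\alpha$, where
$$I^{\rm tr}_\alpha=\sum_\pi\alpha_\pi\mathbf E_\pi[g(\tau)],\qquad I^{\rm fb}_\alpha=\sum_\pi\alpha_\pi\mathbf E_\pi[\mathrm{kl}(\ell(\tau),\ell'(\tau))].$$

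### 3.1 Construction of the bonus

Let $W$ be the optimal value for a player who pays $\ell'$ and may choose either kernel at each step. That is, $W(s_L)=0$ and
$$W(s)=\min_a\big\{\ell'(s,a)+\min\{PW(s,a),\,P'W(s,a)\}\big\}.$$
At states that are not $P$-reachable, only $P'$ is allowed. Define the bonus
$$b(s,a)=\big(PW(s,a)-P'W(s,a)\big)_+$$
on $P$-reachable pairs, and set $b=0$ elsewhere.

On $P$-reachable states, $W$ is the optimal value function of $(P,\ell'-b)$. By backward induction, the optimal $Q$-function $Q''$ of this model satisfies $Q''\le Q'$, where $Q'$ is that of $M'$.

Run any policy under $P$. Let $\mathbf E_k$ condition on the trajectory up to $(s_k,a_k)$, and let a subscript $k$ denote evaluation at this pair. Put $v(s,a)=\mathrm{Var}_{P(\cdot|s,a)}(W)$.

**Lemma 1.** For each reachable pair, $W$ varies by at most $1$ on the support of $P'(\cdot|s,a)$. Moreover, under every policy,
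$$\mathbf E_k\sum_{j\ge k}b_j\le1,\qquad \mathbf E_k\sum_{j\ge k}v_j\le1.$$

*Proof.* Suppose a $P'$-possible prefix ends at $s$ and has $\ell'$-sum $z$. Then $z+W(s)\in[0,1]$. Indeed, this holds at $s_L$, and elsewhere $z+W(s)$ is a minimum of averages of such quantities in the next layer. The first claim follows.

In particular, $Y_k=\sum_{j<k}\ell'_j+W(s_k)$ lies in $[0,1]$. The recursion for $W$ gives $\mathbf E_kY_{k+1}\ge Y_k+b_k$. Hence also $\mathbf E_kY_{k+1}^2\ge Y_k^2+v_k$. Sum both inequalities over the layers. ∎

The lemma holds under every policy because $W$ is an *optimal* value function. This lets us handle arbitrary exploration designs.

### 3.2 Second moment of the bonus

**Lemma 2.** Every policy satisfies $\mathbf E_\pi[b(\tau)^2]\le36\,\mathbf E_\pi[g(\tau)]$.

*Proof.* Fix a pair with $b>0$ and let $\xi=W-PW$, so $\xi\ge-1$ on the support of $P'$. For $\lambda\in(0,1)$ and $y\ge-\lambda$,
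$$y-\log(1+y)=\int_0^y\frac{z\,dz}{1+z}\le\frac{y^2}{2(1-\lambda)}.$$
The variational formula for KL divergence therefore gives
$$g\ge P\log(1+\lambda\xi)-\log(1-\lambda b)\ge\lambda b-\frac{\lambda^2v}{2(1-\lambda)}.$$
With $r=\lambda/(1-\lambda)$, this reads $b\le g+g/r+rv/2$. Optimizing over $r$ yields $b\le\sqrt{2gv}+g$.

Write $B=b(\tau)$, $F_k=\mathbf E_kB$ and $I=\mathbf E[g(\tau)]$. By Lemma 1, $\mathbf E_k\sum_{j\ge k}b_j\le\min\{1,F_k\}$. Hence, by Cauchy–Schwarz,
$$\mathbf EB^2\le2\,\mathbf E\sum_kb_k\min\{1,F_k\}\le2\sqrt{2I}\,\Big(\mathbf E\sum_kv_kF_k^2\Big)^{1/2}+2I.$$
We bound the remaining sum by the classical martingale Carleson embedding argument. Let $G_k=\max_{j\le k}F_j^2$ and $G_{-1}=0$. Lemma 1 and Doob's inequality give
$$\mathbf E\sum_kv_kF_k^2\le\mathbf E\sum_j(G_j-G_{j-1})\,\mathbf E_j\sum_{k\ge j}v_k\le\mathbf EG_{L-1}\le4\,\mathbf EB^2.$$
Thus $x=\sqrt{\mathbf EB^2}$ satisfies $x^2\le4\sqrt{2I}\,x+2I$. It follows that $x\le(\sqrt8+\sqrt{10})\sqrt I\le6\sqrt I$. ∎

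Put $u=\ell'-\ell$ and $\theta=u-b$. Pinsker's inequality, Lemma 2 and Cauchy–Schwarz give, for every design,
$$\|u\|_\alpha\le\sqrt{I^{\rm fb}_\alpha/2},\qquad\|b\|_\alpha\le6\sqrt{I^{\rm tr}_\alpha},\qquad \sqrt{I^{\rm fb}_\alpha/2}+6\sqrt{I^{\rm tr}_\alpha}\le\sqrt{36.5\,\mathrm{KL}_\alpha(M')}.\tag{2}$$

### 3.3 The new losses favor a suboptimal policy

**Lemma 3.** If $M'\in\mathcal B$, then $\theta\in\Theta_0$, and some $\pi\notin\Pi^*$ satisfies $\langle q^\pi,\theta\rangle\le-\Delta(\pi)$.

*Proof.* On trajectories of optimal policies, $u(\tau)=0$ and the two kernels agree. So $b$ vanishes there too, and $\theta\in\Theta_0$.

Let $\pi'\notin\Pi^*$ be optimal in $M'$. Its value in $M'$ is at most $J^*$. Let $k$ be the first layer in which $\pi'$, run under $P$, visits a pair of positive gap. The pairs it visits earlier are also visited by an optimal policy of $M$. Thus $P=P'$ and $b=0$ on those pairs.

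Let $\pi$ follow $\pi'$ through layer $k$ and be greedy for $Q''$ afterwards. Then $\Delta(\pi)>0$, and
$$\langle q^\pi,\ell'-b\rangle=\mathbf E\Big[\sum_{j<k}\ell'_j+Q''_k\Big]\le\mathbf E\Big[\sum_{j<k}\ell'_j+Q'_k\Big]\le J^*.$$
Subtract $J(\pi)$ from both sides. ∎

## 4 Algorithms and regret bounds

Our first algorithm follows the estimate-and-verify pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2023).

**Algorithm 1.** Set $n=\lceil\sqrt{\log T}\rceil$ and $\eta=n^{-1/4}$.

1. Play each policy $n$ times, obtaining empirical laws $\hat\nu_\pi$ and empirical gaps $\hat\Delta(\pi)$. Let $\hat\Pi=\{\pi:\hat\Delta(\pi)\le\eta\}$ and $\mathcal N_\pi=\{\nu:\mathrm{TV}(\nu,\hat\nu_\pi)\le\eta\}$.
2. Minimize $\sum_{\pi\notin\hat\Pi}\alpha_\pi\hat\Delta(\pi)$ over $\alpha\in[1/n,n]^\Pi$, subject to
$$\sum_\pi\alpha_\pi\min_{\nu\in\mathcal N_\pi}\mathrm{KL}(\nu\|\nu^{M'}_\pi)\ge1$$
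for every $M'\in\mathcal M$ with an optimal policy outside $\hat\Pi$.
3. If the program is feasible, play each $\pi$ another $n+\lceil\alpha_\pi\log T\rceil$ times. *Accept* if each new empirical law lies in $\mathcal N_\pi$.
4. For the remaining episodes, run UCB1 (Auer et al., 2002) afresh. Use the arms $\hat\Pi$ after acceptance, and $\Pi$ otherwise.

**Proposition 1.** On every $M\in\mathcal M$, Algorithm 1 satisfies $\limsup_T\mathrm{Reg}_T/\log T\le c_{\rm unk}$. Every algorithm that is consistent on a class $\mathcal C\ni M$ satisfies $\liminf_T\mathrm{Reg}_T/\log T\ge c(\mathcal B^<\cap\mathcal C)$.

In particular, a consistent algorithm that is told $P$ has coefficient at least $c_{\rm kn}$. The proof in Appendix C uses standard arguments. The main task is to bound $c_{\rm unk}$.

### 4.1 Warmup: comparison with the linear-bandit program

Let $\Lambda=\sum1/\bar\Delta(s,a)$, summed over reachable pairs with $a\ne\pi^*(s)$ and positive price.

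**Theorem 1.** Every $M\in\mathcal M$ satisfies
$$c_{\rm unk}\le37\,c_{\rm lin}\le222\,\Lambda.$$
If $M$ has margin $\mu$, then also $c_{\rm lin}\le(3/\mu)c_{\rm kn}+\kappa$, where $\kappa$ depends only on $P$ and $\mu$.

*Proof of the first inequality.* Let $\alpha$ be feasible in (1), and let $\alpha^+=37\alpha+\delta\mathbf 1$ with $\delta>0$. Suppose that $M'\in\mathcal B$ has $\mathrm{KL}_{\alpha^+}(M')<1$. The divergence is then finite for every policy, so Section 3 applies. Lemma 3 and feasibility give $\|\theta\|_\alpha\ge1$, whereas (2) gives $\|\theta\|_\alpha^2\le36.5/37$. Hence $\alpha^+$ separates $\mathcal B$. Let $\delta\to0$. ∎

The other two inequalities are proved in Appendix D. When optimal policies visit all reachable states, $\Lambda$ is the sum in the lower bound of Ito et al. (2025). On those instances their lower bound is therefore tight even with unknown transitions.

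### 4.2 Comparison with every known-transition algorithm

The term $\kappa$ in Theorem 1 is unbounded as $P$ varies. The difficulty is that $(P,\ell'-b)$ may leave $\mathcal M$ on unlikely trajectories. Appendix E repairs these trajectories and obtains a bound that is uniform in $P$.

**Theorem 2.** For every $M\in\mathcal M$ with margin $\mu\in(0,1/2]$,
$$c_{\rm kn}\le c_{\rm unk}\le\frac{150}{\mu}\,c_{\rm kn}+C\Big(\frac{|S|^2|A|}{\mu}\Big)^9,$$
where $C$ is a universal constant.

We have not optimized the constants or the exponent. The form of the bound is necessary.

**Proposition 2.**

(a) For each $\mu\le1/4$ and each sufficiently small $\Delta>0$, there is a four-state instance with margin $\mu$ such that $c_{\rm kn}\le8\mu/\Delta$ and $c(\mathcal B^<)\ge1/(16\Delta)$.

(b) For each $|A|\ge2$, there is an instance with margin $3/8$ such that $c_{\rm kn}\le16$ and $c(\mathcal B^<)\ge|A|/(8\log2)$.

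### 4.3 Minimax regret for every kernel

In this subsection, an *environment with kernel $P$* consists of a loss $\ell$ with $(P,\ell)\in\mathcal M$ and, for each possible $\tau$, a feedback law with mean $\ell(\tau)$ and variance at most $1$. Let $R_T(P)$ be the minimax regret over these environments for a learner that knows $P$.

**Theorem 3.** There is an algorithm, not given the kernel, such that for every $P$,
$$\sup_{\text{environments with kernel }P}\mathrm{Reg}_T\le225\,R_T(P)+O_P(T^{4/9}\log^2T).$$

If some reachable state has two actions, the usual two-point argument gives $R_T(P)=\Omega_P(\sqrt T)$. The second term is then of lower order.

The proof, in Appendix F, needs no formula for $R_T(P)$. It runs a known-transition algorithm on an estimated kernel and moves the estimation error into the losses. Lemma 1 shows that seven real episodes suffice to simulate one virtual episode, whatever the horizon.

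## 5 Conclusion

With noisy aggregate feedback, knowing the transitions is asymptotically worth at most a constant factor, apart from a gap-free term in the logarithmic regime. In this sense, learning a given MDP is as hard as the linear bandit problem defined by its true kernel. We do not determine the best additive term in Theorem 2. We also leave open whether the reduction of Theorem 3 can have polynomial overhead or extend to adversarial losses.

## References

- P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- A. Cohen, H. Kaplan, T. Koren, Y. Mansour. Online Markov decision processes with aggregate bandit feedback. COLT, 2021.
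- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
- C. Dann, T. V. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS, 2021.
- K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
- Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.
- A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- S. Ito, K. Jamieson, H. Luo, A. Maiti, T. Tsuchiya. Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. NeurIPS, 2025.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
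- T. Lancewicki, Y. Mansour. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004, 2025.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- O. Levy, A. Rosenberg, A. Cohen, Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- H. Liu, C.-Y. Wei, H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.
- G. Neu, C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. NeurIPS, 2020.
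- A. Tirinzoni, A. Al-Marjani, E. Kaufmann. Optimistic PAC reinforcement learning: The instance-dependent view. ALT, 2023.
- A. Tirinzoni, M. Pirotta, A. Lazaric. A fully problem-dependent regret lower bound for finite-horizon MDPs. arXiv:2106.13013, 2021.
- A. Wagenmaker, D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. COLT, 2023.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

## A Additional related work

**Aggregate feedback.** Lancewicki and Mansour (2025) and Levy et al. (2026) improved the worst-case regret with unknown transitions, and Liu et al. (2026) treated linear MDPs. Those bounds are worst-case over kernels. We know of no earlier instance-wise comparison of known and unknown transitions in this model.

**Instance-optimal regret.** Programs such as $c(\mathcal C)$ go back to Graves and Lai (1997). Dann et al. (2021) and Tirinzoni et al. (2021) studied them for episodic MDPs with per-step feedback. Dong and Ma (2023) and Wagenmaker and Foster (2023) attain them in general classes under regularity conditions. Our prices are related to the return gaps of Dann et al. (2021) and the conditional return gaps of Tirinzoni et al. (2023).

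**Techniques.** Expressing optimism over kernels through bonuses is standard (Azar et al., 2017; Neu and Pike-Burke, 2020). So are bounds on total variance (Azar et al., 2017; Zhang et al., 2021). What we need in addition is a bound on the *square of the summed bonus* in terms of the divergence, under every policy. The embedding step in that bound is classical martingale theory (Garsia, 1973). The simulation in Appendix F uses double sampling (Baird, 1995) and queues of stored observations (Joulani et al., 2013).

## B Auxiliary lemmas

The *Markov design* of a flow $x$ puts total weight $x(s_0)$ on the randomized policy $\beta(a|s)=x(s,a)/x(s)$. Its flow is $x$, so it costs the same as every design with that flow. Part (b) below is the variance calculation behind the estimators of Maiti et al. (2025) and Ito et al. (2025).

**Lemma 4.** Let $\gamma$ be the Markov design of $x$, and let $\theta$ be arbitrary.

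(a) If $x(e)\ge K$ for every transition $e$ of $\tau$, then $\theta(\tau)^2\le(3L/K)\|\theta\|_\gamma^2$.

(b) If $x>0$ on all reachable pairs, then for every $\pi\in\Pi$,
$$\langle q^\pi,\theta\rangle^2\le\|\theta\|_\gamma^2\bigg(\frac1{x(s_0)}+\sum_{s,a}q^\pi(s,a)^2\Big(\frac1{x(s,a)}-\frac1{x(s)}\Big)\bigg).$$

*Proof.* Let $V$ be the value function of $\beta$ for the loss $\theta$. Put $Z=\theta+PV-V$ and $\xi(s,a,s')=V(s')-PV(s,a)$. Then
$$\theta(\tau)=V(s_0)+\sum_kZ(s_k,a_k)+\sum_k\xi(s_k,a_k,s_{k+1}).$$
Under $\beta$ the summands are martingale differences, so
$$\|\theta\|_\gamma^2=x(s_0)V(s_0)^2+\sum_{s,a}x(s,a)Z(s,a)^2+\sum_ex(e)\xi(e)^2.$$
Cauchy–Schwarz over the $2L+1$ terms of $\theta(\tau)$ gives (a).

For (b), the identity $\sum_{a'}x(s,a')Z(s,a')=0$ implies
$$Z(s,a)=\sum_{a'}x(s,a')Z(s,a')\Big(\frac{\mathbb I[a'=a]}{x(s,a)}-\frac1{x(s)}\Big).$$
Hence $Z(s,a)^2\le\big(\frac1{x(s,a)}-\frac1{x(s)}\big)\sum_{a'}x(s,a')Z(s,a')^2$. Now apply Cauchy–Schwarz to $\langle q^\pi,\theta\rangle=V(s_0)+\langle q^\pi,Z\rangle$, recalling that $\pi$ uses one action per state. ∎

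**Lemma 5.** Let $\mathcal T$ be the set of all trajectories that use only transitions from a set $\mathcal E$. Suppose that $|u(\tau)|\le\varepsilon$ on $\mathcal T$. Then some $\bar u$ satisfies $\bar u(\tau)=u(\tau)$ on $\mathcal T$ and
$$\sum_k\max_{s\in S_k,\,a}|\bar u(s,a)|\le4|S|\varepsilon.$$

*Proof.* Discard all states, pairs and transitions that lie on no trajectory of $\mathcal T$, and set $\bar u=0$ on the discarded pairs. For each remaining $s$, let $\psi(s)$ be the $u$-sum of one fixed continuation from $s$ within $\mathcal E$.

Comparing two trajectories with a common prefix gives $|u(s,a)+\psi(s')-\psi(s)|\le2\varepsilon$ for $(s,a,s')\in\mathcal E$. It also gives $|\psi(s')-\psi(s'')|\le2\varepsilon$ whenever $s'$ and $s''$ are successors of the same pair.

Link all such $s'$ and $s''$. On each connected component, let $\phi$ be constant and equal to $\psi$ at one member, except that $\phi(s_0)=0$. Then $\phi(s_L)=0$, and $|\phi-\psi|\le(2|S_k|-1)\varepsilon$ on $S_k$.

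Set $\bar u(s,a)=u(s,a)+\phi(s')-\phi(s)$, which does not depend on the successor $s'$. The potentials telescope along $\mathcal T$. On $S_k$ we have $|\bar u(s,a)|\le2\varepsilon(|S_k|+|S_{k+1}|)$, and summing over $k$ gives the claim. ∎

**Lemma 6.** Let $x\in[\mu,1-\mu]$, $x'\in[0,1]$, $\rho\in(0,1]$ and $|h|\le\rho\mu^3/16$. Then $z=(1-\rho)x'+\rho x+h$ lies in $(0,1)$, and
$$\sqrt{\mathrm{kl}(x,z)}\le\sqrt{3/\mu}\,\Big(\sqrt{\mathrm{kl}(x,x')/2}+|h|\Big).$$

*Proof.* Let $y=z-h$. Then $y\in[\rho\mu,1-\rho\mu]$, so $z\in(0,1)$. By Pinsker's inequality and convexity, $2(x-y)^2\le\mathrm{kl}(x,y)\le\mathrm{kl}(x,x')$.

If $|y-x|\le\mu/4$, then $z(1-z)\ge\mu/3$. The claim follows from $\mathrm{kl}(x,z)\le(x-z)^2/(z(1-z))$.

Otherwise $\mathrm{kl}(x,y)\ge\mu^2/8$. Both $z/y$ and $(1-z)/(1-y)$ are at least $1-\mu^2/16$. Hence $\mathrm{kl}(x,z)\le\mathrm{kl}(x,y)+\mu^2/8\le2\,\mathrm{kl}(x,x')$, which suffices because $\mu\le1/2$. ∎

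## C Proof of Proposition 1

**Upper bound.** By Lemma 5, every model has the same observation laws as one with $\|\ell\|_\infty\le4|S|$. These models form a compact set on which the laws are continuous.

Let $\mathcal G$ be the event that all empirical laws in steps 1 and 3 are within $\eta/2$ of the truth in total variation. Hoeffding's inequality gives $\Pr(\mathcal G^c)=O(e^{-\sqrt n/2})=o(\log^{-2}T)$. On $\mathcal G$ we have $|\hat\Delta-\Delta|\le\eta$, so $\hat\Pi=\Pi^*$ for large $T$.

Fix $\delta>0$ and a strictly positive design $\alpha^\circ$ of cost at most $c_{\rm unk}+\delta$, with $\mathrm{KL}_{\alpha^\circ}>1$ on $\mathcal B$. Replace its entries on $\Pi^*$ by $n$. We claim that on $\mathcal G$, for large $T$, the result is feasible in step 2.

Suppose not. Along a sequence $T\to\infty$, the constraint is then violated by models $M_T$ and laws converging to $\nu^M_\pi$. Pass to a subsequence on which $M_T\to M'$ and one fixed policy outside $\Pi^*$ is optimal in every $M_T$. That policy is optimal in $M'$. Since $n\to\infty$ and KL divergence is jointly lower semicontinuous, $\nu_\pi^{M'}=\nu^M_\pi$ on $\Pi^*$ and $\mathrm{KL}_{\alpha^\circ}(M')\le1$. This contradicts the choice of $\alpha^\circ$.

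On $\mathcal G$, steps 1–3 therefore cost at most $(c_{\rm unk}+\delta+o(1))\log T$. The algorithm accepts, and step 4 costs nothing.

Outside $\mathcal G$, steps 1–3 cost $O(\log^{3/2}T)$. Step 4 has conditional expected regret $O(\log T)$ unless the algorithm accepts with $\Pi^*\not\subseteq\hat\Pi$. These contributions are $o(1)$ in expectation.

If $\Pi^*\not\subseteq\hat\Pi$, then $M$ itself is among the constraints of step 2. By Csiszár (1984), the empirical law of $N$ independent samples from $\nu_0$ lies in a convex set $\mathcal N$ with probability at most $\exp(-N\inf_{\nu\in\mathcal N}\mathrm{KL}(\nu\|\nu_0))$. Acceptance thus has probability at most $1/T$, and contributes at most $1$ to the regret. Let $\delta\to0$.

**Lower bound.** Let $N_\pi$ count the plays of $\pi$, and take $M'\in\mathcal B^<\cap\mathcal C$. Every policy in $\Pi^*$ is suboptimal in $M'$. Let $E$ be the event that more than half the episodes use $\Pi^*$. Consistency gives $\Pr_M(E^c)+\Pr_{M'}(E)=o(T^{a-1})$ for all $a>0$. The Bretagnolle–Huber inequality then yields
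$$\sum_{\pi\notin\Pi^*}\mathbf E[N_\pi]\,\mathrm{KL}(\nu_\pi^M\|\nu_\pi^{M'})\ge(1-o(1))\log T.$$
If the limit inferior is finite, choose a subsequence attaining it on which $\mathbf E[N_\pi]/\log T\to\alpha_\pi$ for all $\pi\notin\Pi^*$. Set $\alpha=0$ on $\Pi^*$. Then $\alpha+\delta\mathbf 1$ separates $\mathcal B^<\cap\mathcal C$ for every $\delta>0$. ∎

## D Remainder of the proof of Theorem 1

**The bound $c_{\rm lin}\le6\Lambda$.** Put $r(z)=1/\bar\Delta(z)$ when the price is positive, and $r(z)=0$ otherwise. Then $r(s,\pi^*(s))=r(s)$, and
$$r(s)\le r(s,a)+r(s)\,r(s,a)\,\Delta(s,a).$$
Fix $\delta,N>0$. By the definition of prices, there is a flow $x^0$ of cost at most $2\Lambda+\delta$ with the following properties:

- it is positive on all reachable pairs;
- it is at least $N$ on pairs of price zero;
- $x^0(s)\ge2r(s)\sum_{a\ne\pi^*(s)}r(s,a)$ for all reachable $s$.

Let $\mathcal K$ be the compact convex set of flows of designs supported outside $\Pi^*$ with cost at most $4\Lambda+\delta$. Define
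$$w_x(s,a)=r(s,a)\Big(\frac1{x(s,a)}-\frac1{x(s)}\Big)\ge0.$$
By Brouwer's theorem, the map $y\mapsto\mathrm{Proj}_{\mathcal K}(y+w_{x^0+y})$ has a fixed point $y$. Put $x=x^0+y$, whose cost is at most $6\Lambda+2\delta$. For every $z\in\mathcal K$,
$$\begin{aligned}\langle z,w_x\rangle\le\langle y,w_x\rangle\le\langle x,w_x\rangle&=\sum_s\sum_{a\ne\pi^*(s)}\Big(r(s,a)+\big(r(s)-r(s,a)\big)\frac{x(s,a)}{x(s)}\Big)\\&\le\Lambda+\frac12\sum_{s,a}x(s,a)\Delta(s,a)\le4\Lambda+\delta.\end{aligned}$$
For $\pi\notin\Pi^*$, take $z=(4\Lambda+\delta)q^\pi/\Delta(\pi)$. This gives $\langle q^\pi,w_x\rangle\le\Delta(\pi)$.

On pairs of positive price, $q^\pi(s,a)\le\Delta(\pi)r(s,a)$. Lemma 4(b) now shows that the Markov design $\gamma$ of $x$ satisfies
$$\langle q^\pi,\theta\rangle^2\le\big(\Delta(\pi)^2+(L+1)/N\big)\|\theta\|_\gamma^2.$$
The constraints in (1) for $\pi\in\Pi^*$ hold automatically. So $\gamma$ is feasible after scaling by a factor that tends to $1$ as $N\to\infty$. Let $\delta\to0$.

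**The bound in terms of $c_{\rm kn}$.** Let $\alpha$ separate $\mathcal B^<_P$. Let $p$ be the least positive probability of a trajectory under a policy in $\Pi$, and put $\alpha'=3\alpha/\mu+4(\mu^2p)^{-1}\mathbf 1$.

Suppose that $\alpha'$ is infeasible in (1). After rescaling, some $\theta\in\Theta_0$ and some $\pi$ satisfy $\|\theta\|_{\alpha'}<1$ and $\langle q^\pi,\theta\rangle<-\Delta(\pi)$. Then $|\theta(\tau)|\le\mu/2$ on every possible trajectory. So $(P,\ell+\theta)\in\mathcal B^<_P$, and its divergence under $\alpha$ is at most $(3/\mu)\|\theta\|_\alpha^2<1$. This is a contradiction. ∎

## E Analysis of the instance-wise comparison

### E.1 Proof of Theorem 2

The first inequality follows from $\mathcal B^<_P\subseteq\mathcal B$. For the second, set
$$D=|S|^2|A|,\qquad\rho=\frac{\mu}{1000D^2},\qquad\varepsilon=\frac{\rho\mu^3}{80},\qquad K=\frac{3L}{\varepsilon^2},\qquad\Gamma=\frac{4LD}{\rho}.$$

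**The design.** Let $\alpha$ separate $\mathcal B^<_P$. For each reachable transition of price at most $\Gamma$, add enough weight on its cheapest policy to give it $K$ expected visits. This costs at most $DK\Gamma$ in total. Let $x$ be the resulting flow and $\gamma$ its Markov design. For $\delta>0$, put
$$\alpha^+=\frac{149}\mu\,\alpha+\gamma+\delta\mathbf 1.$$
Its cost is at most $(150/\mu)\,\mathrm{cost}(\alpha)+DK\Gamma+\delta|\Pi|$. Since $L^2\le D$, we have $DK\Gamma=O((D/\mu)^9)$. It remains to show that $\alpha^+$ separates $\mathcal B$.

Call a possible trajectory *common* if all its transitions satisfy $x(e)\ge K$, and *rare* otherwise. A transition with $x(e)<K$ has price above $\Gamma$. A union bound over transitions gives
$$\Pr\nolimits_\pi(\text{rare})\le D\Delta(\pi)/\Gamma,\qquad\sum_\pi\alpha_\pi\Pr\nolimits_\pi(\text{rare})\le DK.\tag{3}$$

Suppose that $M'\in\mathcal B$ has $\mathrm{KL}_{\alpha^+}(M')<1$. Section 3 applies and provides $u$, $b$ and $\theta=u-b$. Moreover, $\mathrm{KL}_\alpha(M')<\mu/149$ and $\mathrm{KL}_\gamma(M')<1$. We construct a model in $\mathcal B^<_P$ whose divergence under $\alpha$ is below $1$.

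**A valid loss function.** By (2), $\|u\|_\gamma\le1$. Lemma 4(a) then gives $|u(\tau)|\le\varepsilon$ on common trajectories. By Lemma 5, some $\bar u$ agrees with $u$ on these trajectories and satisfies $|\bar u(\tau)|\le4|S|\varepsilon$ on all trajectories. Using (3),
$$\|\bar u\|_\alpha^2\le\|u\|_\alpha^2+DK(4|S|\varepsilon)^2\le1+48DL|S|^2\le49D^4.\tag{4}$$

Let $\bar b(s,a)=b(s,a)\,\mathbb I[x(s,a)\ge K]$. Because $b\ge0$, we have $\|\bar b\|_\alpha\le\|b\|_\alpha$ and
$$\sum_{s,a}x(s,a)b(s,a)^2\le\|b\|_\gamma^2\le36.$$
Hence $\bar b(\tau)\le\sqrt{36L/K}\le4\varepsilon$ on all trajectories.

Define
$$h=3\rho\,\bar u-(1+2\rho)\,\bar b,\qquad\tilde\ell=(1-\rho)\ell'+\rho\ell+h.$$
Then $|h(\tau)|\le5\varepsilon=\rho\mu^3/16$. By Lemma 6, $\tilde M=(P,\tilde\ell)$ belongs to $\mathcal M$.

**Membership in $\mathcal B^<_P$.** On common trajectories,
$$(\tilde\ell-\ell)(\tau)=(1+2\rho)\,\theta(\tau).$$
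On rare trajectories the two sides differ by at most $4L$. This follows from $|(\tilde\ell-\ell)(\tau)|\le1$, $|u(\tau)|\le1$ and $0\le b\le1$.

By (3), optimal policies produce only common trajectories. Since $\theta\in\Theta_0$, their laws under $\tilde M$ and $M$ agree. For the policy $\pi$ of Lemma 3,
$$\langle q^\pi,\tilde\ell\rangle\le J^*+\Delta(\pi)-(1+2\rho)\Delta(\pi)+\frac{4LD}{\Gamma}\Delta(\pi)=J^*-\rho\Delta(\pi)<J^*.$$
Thus $\tilde M\in\mathcal B^<_P$.

**The divergence.** Lemma 6 and Minkowski's inequality, followed by (2) and (4), give
$$\begin{aligned}\sqrt{\mathrm{KL}_\alpha(\tilde M)}&\le\sqrt{3/\mu}\,\Big(\sqrt{I^{\rm fb}_\alpha/2}+(1+2\rho)\|b\|_\alpha+3\rho\|\bar u\|_\alpha\Big)\\&\le\sqrt{3/\mu}\,\Big(1.001\sqrt{36.5\,\mu/149}+0.021\mu\Big)<0.9.\end{aligned}$$
This contradicts the choice of $\alpha$. Let $\delta\to0$ and take the infimum over $\alpha$. ∎

**Remark 1 (nonnegative losses).** Suppose that both learners are told that individual losses lie in $[0,1]$, and that the true losses are at least $\lambda>0$. Decrease $\varepsilon$ so that also $\varepsilon\le\rho\lambda/5$. Each entry of $h$ is at most $5\varepsilon$ in absolute value, so $\tilde\ell\ge0$. Theorem 2 therefore holds within this smaller class, with an additive term that is also polynomial in $1/\lambda$.

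### E.2 Proof of Proposition 2

(a) The initial state has two actions. They lead to a bad state with probabilities $1/2$ and $1/2+\delta$ respectively, and otherwise to a good state. The total loss is $1-\mu$ through the bad state and $\mu$ through the good one. The gap is $\Delta=(1-2\mu)\delta\ge\delta/2$.

A model in $\mathcal B^<_P$ lowers both trajectory losses of the second action by a common amount exceeding $\Delta$. Its divergence per play is at least $\frac14\mathrm{kl}(\mu,\mu-\Delta)\ge\Delta^2/(8\mu)$. Hence $c_{\rm kn}\le8\mu/\Delta$.

Lowering the second probability to just below $1/2$ gives models in $\mathcal B^<$. Their divergences approach $\mathrm{kl}(1/2+\delta,1/2)\le4\delta^2\le16\Delta^2$. Hence $c(\mathcal B^<)\ge1/(16\Delta)$.

(b) One initial action starts a chain with total loss $1/2$. The other starts a chain of 16 stages, followed by a step of loss $5/8$. In each stage, with probability $1/16$, the trajectory passes through a state with $|A|$ actions of zero loss and then rejoins the chain. A third chain, of zero loss, is unreachable. All other states have one action.

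It is possible to visit all 16 decision states. So in any model with kernel $P$, the ranges of the losses at these states sum to at most $1$. Policies using the second chain therefore differ in value by at most $1/16$. In a model of $\mathcal B^<_P$, they all have value at most $9/16$, and hence divergence at least $2/16^2$. Thus $c_{\rm kn}\le128/8=16$.

For each action $a$, consider the model in which $a$ jumps to the third chain with probability $1/2$ at every decision state. Always choosing $a$ has value $\frac58(31/32)^{16}<\frac12$. Each use of $a$ contributes $\log2$ to the divergence. An episode in the second chain costs $1/8$ and contains one choice on average. Separating all $|A|$ models therefore costs at least $|A|/(8\log2)$. ∎

## F Analysis of the black-box reduction

Fix $P$. In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on $P$, $S$ and $A$, and are uniform in everything else. Put
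$$\eta=T^{-2/9}\log T,\qquad\zeta=T^{-1/3}\log T.$$
Let $\mathcal P_T$ be the set of kernels that have the same possible trajectories as $P$ and are entrywise within $\eta$ of $P$ on reachable pairs.

We use median-of-means estimates. From $N$ samples of variance at most $1$, these have error $O(\sqrt{\log T/N})$ with probability at least $1-1/T$ (Bubeck et al., 2013).

**Lemma 7.** Let $P_0\in\mathcal P_T$, and let an algorithm $\mathsf B$ have regret at most $R$ in every environment with kernel $P_0$. From $P_0$ and $\mathsf B$ alone, one can build an algorithm with regret at most $15R+O(T^{4/9}\log^2T)$ in every environment whose kernel $P_1$ lies in $\mathcal P_T$.

*Proof.* Let $J$, $\Delta$ and $q^\pi$ refer to the true model $(P_1,\ell)$. We ignore events of probability $O(1/T)$, which add $O(1)$ to the regret.

**Step 1: a rough model.** Play each policy $\lceil T^{4/9}\rceil$ times. Give each policy with estimated gap at most $2\eta$ a second batch of $\lceil T^{2/3}\rceil$ episodes. These policies have gap at most $3\eta$, and all others have gap at least $\eta$. The regret so far is $O(T^{4/9}\log T)$.

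Let $N_\pi$ be the size of the last batch of $\pi$. From it, estimate the transition probabilities and trajectory losses that $\pi$ encounters. The errors are $O(\sqrt{\log T/N_\pi})$.

Measure discrepancies from these estimates in units of $\sqrt{\log T/N_\pi}$. Among models in $\mathcal M$ with the same possible trajectories as $P_0$, choose $\hat M=(\hat P,\hat\ell)$ whose largest discrepancy is within $1$ of the infimum. The true model is a candidate, so $\hat M$ has errors of the same order as the estimates. For every $\pi$, every trajectory $\tau$ of $\pi$, and every pair $(s,a)$ on $\tau$, it follows that
$$|\hat\ell(\tau)-\ell(\tau)|+\|\hat P(\cdot|s,a)-P_1(\cdot|s,a)\|_1=o(\zeta+\Delta(\pi)).\tag{5}$$
In particular, the gaps of $\hat M$ satisfy $\hat\Delta(\pi)\le2(\zeta+\Delta(\pi))$. Trajectory probabilities under $P_0$, $P_1$ and $\hat P$ agree up to factors $1+O(\eta)$.

**Step 2: a virtual loss.** Let $\hat V$ be the optimal value function of $\hat M$, and define
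$$\tilde\ell=\ell+(P_1-P_0)\hat V,\qquad Z=\ell+P_1\hat V-\hat V=\tilde\ell+P_0\hat V-\hat V.$$
Let $\tilde J$ and $\tilde\Delta$ refer to $(P_0,\tilde\ell)$. Telescoping gives
$$J(\pi)=\hat V(s_0)+\mathbf E_{P_1,\pi}Z(\tau),\qquad\tilde J(\pi)=\hat V(s_0)+\mathbf E_{P_0,\pi}Z(\tau).$$
Apply Lemma 1 with both models equal to $\hat M$. It shows that $\hat V$ varies by at most $1$ on the successors of any reachable pair. So (5) gives
$$Z(\tau)=\sum_k\hat\Delta(s_k,a_k)+o(\zeta+\Delta(\pi)).$$
The sum is nonnegative and has mean $\hat\Delta(\pi)$ under $\hat P$. Hence
$$|\tilde J(\pi)-J(\pi)|\le O(\eta)\,\mathbf E_{\hat P,\pi}|Z(\tau)|=O(\eta)(\zeta+\Delta(\pi)).$$
Applying this to $\pi$ and to an optimal policy yields
$$\Delta(\pi)\le(1+o(1))\tilde\Delta(\pi)+O(\eta\zeta).\tag{6}$$

**Step 3: simulation.** Keep a queue of observed feedback values for each trajectory, and a queue of observed next states for each pair. Stock them by playing every policy another $\lceil T^{4/9}\rceil$ times. Let $v(s,a)=\mathrm{Var}_{\hat P(\cdot|s,a)}(\hat V)$. When $\mathsf B$ requests $\pi$, do the following.

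1. Play $\pi$ for seven real episodes and add the observations to the queues.
2. Draw $\tau$ privately from $(P_0,\pi)$. Put $U_k=\sum_{j\ge k}v(s_j,a_j)$ and $n_k=\lceil(1+U_k)^2\rceil$.
3. Remove the oldest value $c$ from the queue of $\tau$. For each $k$, remove the $n_k$ oldest states $s'_{k,i}$ from the queue of $(s_k,a_k)$.
4. Give $\mathsf B$ the trajectory $\tau$ and the feedback $1/4+\tilde c/2$, where
$$\tilde c=c+\sum_k\Big(\frac1{n_k}\sum_{i=1}^{n_k}\hat V(s'_{k,i})-P_0\hat V(s_k,a_k)\Big).$$

To identify the law of this interaction, draw in advance an independent i.i.d. sequence for each queue, from which the real episodes take their outcomes in order. Consider the ideal interaction that reads these sequences directly. It agrees with the actual one until a queue runs out, and each entry it reads is independent of its own past.

Given $\tau$, the variable $\tilde c$ therefore has mean $\tilde\ell(\tau)=\ell(\tau)+O(\eta)$. Its variance is at most
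$$1+(1+o(1))\sum_k\frac{v(s_k,a_k)}{(1+U_k)^2}\le1+(1+o(1))\int_0^\infty\frac{dz}{(1+z)^2}=2+o(1).$$
For large $T$, the ideal interaction is thus a valid environment with kernel $P_0$ and gaps $\tilde\Delta/2$. The requests of $\mathsf B$ satisfy $\mathbf E\sum_t\tilde\Delta(\pi_t)\le2R$.

**Step 4: the queues do not run out.** Under $\hat P$, Lemma 1 gives $\mathbf E_kU_k\le1$. It also gives
$$\mathbf E_kU_k^2\le2\,\mathbf E_k\sum_{j\ge k}v_j\,\mathbf E_jU_j\le2.$$
So $\mathbf E_kn_k\le6$.

For one request $\pi$, the expected demand on the queue of $(s,a)$ is therefore at most $(6+o(1))q^\pi(s,a)$, while the expected supply is $7q^\pi(s,a)$. For a trajectory queue, the corresponding factors are $1+o(1)$ and $7$.

Each queue length thus has bounded increments. Given the past and the request, an increment is either identically zero or has mean bounded below by a positive constant. For a small constant $\lambda>0$, the process $e^{-\lambda\cdot\text{length}}$ is then a supermartingale. The initial lengths are $\Omega(T^{4/9})$, so the probability that any queue runs out is $O(1/T)$.

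By (6), the real regret during the simulation is at most $(14+o(1))R+O(T\eta\zeta)$. Since $T\eta\zeta=T^{4/9}\log^2T$, the lemma follows. ∎

*Proof of Theorem 3.* Lemma 7 with reference kernel $P$ shows that every $P_0\in\mathcal P_T$ satisfies
$$R_T(P_0)\le15R_T(P)+O(T^{4/9}\log^2T).$$
The learner plays each policy $\lceil T^{4/9}\rceil$ times and forms the empirical kernel $P_0$. This kernel lies in $\mathcal P_T$ with probability $1-O(1/T)$. The learner then applies Lemma 7 to an algorithm whose worst-case regret for $P_0$ is at most $R_T(P_0)+1$. The total regret is at most $225R_T(P)+O(T^{4/9}\log^2T)$. ∎
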